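\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cn}{\mathcal N}
\newcommand{\ck}{\mathcal K}
\newcommand{\cl}{\mathcal L}
\newcommand{\ci}{\mathcal I}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\RR}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\bf Exact $L_1$ Asymptotics of Maximum Smoothed Likelihood Density Estimators in Mixture Models with Known Mixing Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $L_1$ error, to first order, of the maximum smoothed likelihood estimator of the component densities in a mixture with known, observation-specific proportions. Yu, Li and Qin bounded this error by $O_p(h^{1/2}+n^{-1/2+\vartheta}h^{-1/2})$, which is at best close to $n^{-1/4}$. For the same estimator and the same densities, we show that its exact order is $h+(nh)^{-1/2}$, and we identify the leading constants. The best rate is therefore $n^{-1/3}$. We also prove their conjecture that the Hellinger error of the fitted mixture cannot be of smaller order than $h^{1/2}$, and we establish pointwise asymptotic normality. With a common bandwidth, the estimator has a strictly smaller $L_1$ constant than weighted least squares kernel estimators, unless membership is observed. Finally, reflecting the kernel at the boundary gives the minimax rate $n^{-2/5}$ with no logarithmic loss and, after undersmoothing, efficient estimators of the component distribution functions.
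\end{abstract}

\noindent{\bf Running title:} Exact Asymptotics of MSL Density Estimators.

\section{Introduction}

Suppose that we observe $n$ independent copies $(X_i,\alpha_i)$ of a pair $(X,\alpha)$. The probability vector $\alpha_i=(\alpha_{i,1},\ldots,\alpha_{i,M})^\top$ records how likely the $i$th subject is to belong to each of $M$ subpopulations, so that
\begin{equation}\label{model}
X\mid\alpha\ \sim\ p_0(x,\alpha)=\sum_{j=1}^M\alpha_jf_{0,j}(x).
\end{equation}
The target is the vector $f_0=(f_{0,1},\ldots,f_{0,M})^\top$ of probability density functions (pdfs). Such data arise when a genotype or a disease status is known only through its probability. Ma and Wang (2012) describe kin-cohort and quantitative trait locus studies, and Yu, Li and Qin (2014) analyze a malaria survey.

For the component distribution functions, Ma and Wang (2012) found the semiparametric efficiency bound and an estimator attaining it. For the pdfs, Ma, Hart and Carroll (2011) studied weighted least squares kernel estimators. Fan, Ke and Shi (2026) obtained minimax rates for weighted kernel estimators in a grouped version of the model with unknown proportions. These kernel estimators use signed weights and can be negative.

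Yu, Li and Qin (2014), henceforth YLQ, obtained genuine pdfs $\wh f_1,\ldots,\wh f_M$ by maximizing a nonlinearly smoothed likelihood, following Eggermont (1999) and Levine, Hunter and Chauveau (2011). Their paper appeared in a journal in 2019; we quote the 2014 version. For smooth densities that are positive on a compact interval, and bandwidths of order $h$, their main result (Theorem 6) is
\begin{equation}\label{old}
\|\wh f_j-f_{0,j}\|_1=O_p(h^{1/2})+O_p(n^{-1/2+\vartheta}h^{-1/2})\quad\text{for every }\vartheta>0.
\end{equation}
The closest later work that we know is by Du Roy de Chaumaray, Levine and Marbac (2025), on mixtures of product densities. With the proportions fixed at their true values, their Theorem 2 gives the $L_1$ rate $h+(nh)^{-1/4}$. These results leave two questions open: (1) what the actual size of the error is, and (2) whether the advantage over least squares seen in the simulations of YLQ persists in large samples.

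We answer both questions. Our main result is the expansion
\[
\|\wh f_j-f_{0,j}\|_1=B_jh+\int E\big|h\beta_j(x)+(nh)^{-1/2}\sigma_j(x)Z\big|\,dx+o_p\{h+(nh)^{-1/2}\},
\]
where $Z$ is standard normal. The function $\sigma_j>0$ is explicit. The constant $B_j>0$ and the function $\beta_j$ come from an integral equation on a half-line, which has a closed-form solution when the bandwidths are equal. Thus both terms of (\ref{old}) can be reduced, and the new terms cannot be reduced further.

The proof of (\ref{old}) passes through a global Hellinger distance. We show that this distance really is of order at least $h^{1/2}$, so another route is needed. Our main tool is a local stability inequality for the likelihood equations (Lemma \ref{stab}). It shows that the influence of a perturbation decays exponentially on the scale $h$. Global stability inequalities for smoothed likelihoods go back to Eggermont and LaRiccia (1995). We borrow the use of exponential weights from the theory of elliptic equations (Agmon 1982), and the decay argument for inverses of banded operators from Demko, Moss and Smith (1984). The integral in the expansion has the form found for ordinary kernel estimators by Devroye and Gy\"orfi (1985, Chapter 5).

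Section \ref{s2} defines the estimator and a reflected version of it. Sections \ref{s3} and \ref{s4} give their asymptotic properties. Section \ref{s5} derives the optimal common bandwidth and makes the comparison with least squares. The conditions and proofs are collected in the Appendices.

\section{Maximum Smoothed Likelihood Estimation}\label{s2}

Let $S=[c_1,c_2]$ be the common support of the $f_{0,j}$. Let $K$ be a symmetric pdf, let $[-L,L]$ be the smallest interval containing its support, and suppose that $K$ is bounded away from zero on $[-L_0,L_0]$. Write $K_h(t)=K(t/h)/h$ and
\[
\cn_hf(x)=\exp\Big\{\int K_h(u-x)\log f(u)\,du\Big\}.
\]
The estimator of YLQ is any maximizer $\wh f=(\wh f_1,\ldots,\wh f_M)^\top$, over $M$-tuples of pdfs on $\RR$, of
\[
l_n(f)=\sum_{i=1}^n\log\Big\{\sum_{j=1}^M\alpha_{i,j}\cn_{h_j}f_j(X_i)\Big\}.
\]
When $S$ is known and $L\max_jh_j\le c_2-c_1$, we may replace $K_{h_j}(u-x)$ by the reflected kernel (Schuster 1985)
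\[
\bar k_j(x,u)=K_{h_j}(u-x)+K_{h_j}(u+x-2c_1)+K_{h_j}(u+x-2c_2),\qquad x,u\in S,
\]
and maximize over pdfs on $S$. We call the result the reflected estimator $\check f$. The kernel $\bar k_j$ is symmetric, and it is a pdf on $S$ in each argument.

To treat the two estimators together, let $k_j(x,u)$ denote the kernel in use. Put $\ck_j\varphi(x)=\int k_j(x,u)\varphi(u)du$ and $\cn_jf=\exp(\ck_j\log f)$. The fixed-point equation below is that of YLQ (Theorem 2). We also need positivity of the weights in it.

\begin{proposition}\label{fp}
Assume Condition 2 in Appendix B. For either kernel, a maximizer exists. Suppose that for every $j$ the set $\{X_i:\alpha_{i,j}>0\}$ is nonempty and its consecutive points are at most $L_0h_j$ apart. Then every maximizer $\wh f$ has $\cn_j\wh f_j(X_i)>0$ whenever $\alpha_{i,j}>0$, and for almost every $u$,
\begin{equation}\label{fixed}
\wh\lambda_j\wh f_j(u)=\frac1n\sum_{i=1}^n\wh w_{i,j}k_j(X_i,u),\qquad
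\wh w_{i,j}=\frac{\alpha_{i,j}\cn_j\wh f_j(X_i)}{\sum_k\alpha_{i,k}\cn_k\wh f_k(X_i)},
\end{equation}
where $\wh\lambda_j=n^{-1}\sum_i\wh w_{i,j}$.
\end{proposition}

We always use the version of the maximizer for which (\ref{fixed}) holds at every $u$.

\section{Asymptotic Properties for $(\wh f_1,\ldots,\wh f_M)$}\label{s3}

Conditions 1--4 are listed in Appendix B. The condition on the densities is that of YLQ, and those on $K$ and $\alpha$ follow from theirs. We require $nh/\log^2n\to\infty$ in place of $nh\to\infty$. This holds whenever the bound (\ref{old}) tends to zero. We write $A_n\asymp_pa_n$ if $A_n/a_n$ and $a_n/A_n$ are both $O_p(1)$. The symbol $E_\alpha$ denotes expectation over the marginal law of $\alpha$.

We begin with the fitted mixture $\wh p(x,\alpha)=\sum_j\alpha_j\cn_{h_j}\wh f_j(x)$ and its Hellinger error, defined by $d^2(\wh p,p_0)=E_\alpha\int(\wh p^{1/2}-p_0^{1/2})^2dx$.

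\begin{theorem}\label{hell}
Assume Conditions 1--4. Then
\[
d(\wh p,p_0)\asymp_ph^{1/2}+(nh)^{-1/2},\qquad
\|\cn_{h_j}\wh f_j-f_{0,j}\|_1=O_p\{h+(nh)^{-1/2}\}.
\]
\end{theorem}

The first statement proves the conjecture in Section 4 of YLQ. The second sharpens their Theorem 5.

We next define the constants in the main theorem. Suppose that $h_j/h\to b_j\in(0,\infty)$, and let $\lambda_0=E_\alpha\alpha$. For $x\in S$, define the $M\times M$ matrices
\begin{gather*}
F=\diag(f_{0,j}),\qquad D=\diag(\lambda_{0,j}f_{0,j}),\qquad \ci=E_\alpha(\alpha\alpha^\top/p_0),\\
J=F\ci F,\qquad R=D-J,\qquad \Omega=\int_S\ci(x)^{-1}dx.
\end{gather*}
With $\kappa(t)=\diag\{\int K(s)\cos(b_jts)ds\}$, let
\begin{equation}\label{Sigma}
\Gamma_x(t)=F(x)\{D(x)-\kappa(t)R(x)\kappa(t)\}^{-1}\kappa(t),\qquad
\Sigma(x)=\frac1{2\pi}\int_\RR\Gamma_x(t)J(x)\Gamma_x(t)^\top dt,
\end{equation}
and put $\sigma_j^2=\Sigma_{jj}$. The integrand is continuous, nonnegative definite, and equal to $\ci^{-1}$ at $t=0$. Hence $\sigma_j>0$.

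Near an endpoint at which $f_0$ takes the value $\phi$, the rescaled estimator will converge to the solution $U=(U_1,\ldots,U_M)^\top$ of
\begin{equation}\label{profile}
\lambda_{0,j}U_j(u)=\int_0^\infty K_{b_j}(u-x)\,E_\alpha\bigg[\alpha^\top\phi\,\frac{\alpha_j\cn_{b_j}U_j(x)}{\sum_k\alpha_k\cn_{b_k}U_k(x)}\bigg]dx,\qquad u\in\RR.
\end{equation}
Let $H(t)=\int_{-\infty}^tK(s)ds$.

\begin{proposition}\label{prof}
Assume Conditions 2 and 4, and let $\phi\in(0,\infty)^M$. Equation (\ref{profile}) has exactly one solution for which the functions $\log\cn_{b_j}U_j$ are bounded on $[0,\infty)$. These functions and the $U_j$ are continuous, $U_j(u)>0$ if and only if $u>-Lb_j$, and $|U(u)-\phi|\le Ce^{-cu}$ for $u\ge0$. If all $b_j=1$, then $U=\phi H$.
\end{proposition}

For $k=1,2$, let $U^{(k)}$ be the solution with $\phi=f_0(c_k)$, and let $\Delta^{(k)}(u)=U^{(k)}(u)-f_0(c_k)1\{u\ge0\}$. Define
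\[
B_j=\sum_{k=1}^2\int_\RR|\Delta_j^{(k)}|,\qquad m=\sum_{k=1}^2\int_\RR\Delta^{(k)},\qquad\beta(x)=-\ci(x)^{-1}\Omega^{-1}m.
\]
Proposition \ref{prof} gives $0<B_j<\infty$. To first order, the components gain the mass $hm$ near the endpoints. The term $h\beta$ is the compensating bias in the interior.

\begin{theorem}\label{main}
Assume Conditions 1--4, and let $r_n=h+(nh)^{-1/2}$. For $j=1,\ldots,M$ the following hold.
\begin{enumerate}
\item[(i)] $E\|\wh f_j-f_{0,j}\|_1=O(r_n)$ and $\|\wh f_j-f_{0,j}\|_1\asymp_pr_n$.
\item[(ii)] If $h_k/h\to b_k$ for all $k$, then, with $Z$ standard normal,
\[
\|\wh f_j-f_{0,j}\|_1=B_jh+\int_SE\big|h\beta_j(x)+(nh)^{-1/2}\sigma_j(x)Z\big|\,dx+o_p(r_n).
\]
\item[(iii)] If in addition $nh^3=O(1)$, then for each $x\in(c_1,c_2)$,
\[
\sqrt{nh}\,\{\wh f(x)-f_0(x)-h\beta(x)\}\ \to\ N\{0,\Sigma(x)\}\quad\text{in distribution}.
\]
\end{enumerate}
\end{theorem}

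The choice $h\asymp n^{-1/3}$ gives the rate $n^{-1/3}$, and no bandwidths allowed by Condition 1 give a faster one.

\section{Asymptotic Properties for $(\check f_1,\ldots,\check f_M)$}\label{s4}

The term of order $h$ in Theorem \ref{main} is caused by the endpoints, and reflection removes it. For $t\in S$, let
\[
A_t(x)=1\{x\le t\}\Id-\Big(\int_{c_1}^t\ci^{-1}\Big)\Omega^{-1},\qquad
\psi_t(x,\alpha)=\frac{A_t(x)\ci(x)^{-1}\alpha}{p_0(x,\alpha)}.
\]

\begin{theorem}\label{refl}
Assume Conditions 1--4.
\begin{enumerate}
\item[(i)] $E\|\check f_j-f_{0,j}\|_1=O\{h^2+(nh)^{-1/2}\}$, uniformly over densities with common bounds on $f_{0,k}$, $1/f_{0,k}$ and $|f_{0,k}''|$.
\item[(ii)] If $h_k/h\to b_k$ for all $k$ and $nh^5\to0$, then $\sqrt{nh}\{\check f(x)-f_0(x)\}\to N\{0,\Sigma(x)\}$ in distribution for each $x\in(c_1,c_2)$.
\item[(iii)] If $nh^4\to0$ and $nh^2/\log^2n\to\infty$, then for each $t\in S$,
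\[
\int_{c_1}^t(\check f-f_0)=\frac1n\sum_{i=1}^n\psi_t(X_i,\alpha_i)+o_p(n^{-1/2}),
\]
and $\psi_t$ is the efficient influence function.
\end{enumerate}
\end{theorem}

With $h\asymp n^{-1/5}$, part (i) gives $n^{-2/5}$. This is the minimax $L_1$ rate for twice differentiable densities even when membership is observed (Devroye and Gy\"orfi 1985, Chapter 4). Part (iii) shows that the efficiency bound of Ma and Wang (2012) is attained by integrating $\check f$.

\section{Bandwidth Selection and Comparison with Least Squares}\label{s5}

Let $h_1=\cdots=h_M=h$. Consider the linear estimators
\begin{equation}\label{linear}
\widetilde f(x)=\frac1n\sum_{i=1}^nq(x,\alpha_i)K_h(x-X_i),\qquad E_\alpha\{q(x,\alpha)\alpha^\top\}=\Id\ \text{ for all }x,
\end{equation}
where $q$ is a fixed bounded measurable function with values in $\RR^M$. Least squares with a bounded positive weight $W(\alpha)$ corresponds to $q=\{E_\alpha(W\alpha\alpha^\top)\}^{-1}W\alpha$. Replacing this expectation by a sample mean changes $\widetilde f$ by $O_p(n^{-1/2})$ in $L_1$. The class (\ref{linear}) also allows weights that depend on $x$ and on the unknown $f_0$.

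\begin{corollary}\label{cor}
Assume Conditions 1--4 with a common bandwidth. Then
\begin{align*}
\|\wh f_j-f_{0,j}\|_1&=B_jh+V_j(nh)^{-1/2}+o_p(r_n),\\
\|\widetilde f_j-f_{0,j}\|_1&=B_jh+\widetilde V_j(nh)^{-1/2}+o_p(r_n),
\end{align*}
where $B_j=\{f_{0,j}(c_1)+f_{0,j}(c_2)\}\int|t|K(t)dt$ and
\[
V_j=\sqrt{2/\pi}\int_S\sigma_j,\qquad\widetilde V_j=\sqrt{2/\pi}\,\|K\|_2\int_S\{E_\alpha(q_j^2p_0)\}^{1/2}.
\]
If $P(0<\alpha_j<1)>0$, then $V_j<\widetilde V_j$ for every choice of $q$.
\end{corollary}

The asymptotically best common bandwidth for $\wh f_j$ is thus $\{V_j/(2B_j)\}^{2/3}n^{-1/3}$. It gives
\[
n^{1/3}\|\wh f_j-f_{0,j}\|_1\ \to\ 3(B_jV_j^2/4)^{1/3}\quad\text{in probability}.
\]
The same formulas hold for $\widetilde f_j$ with $\widetilde V_j$, so the advantage remains when each method uses its own best bandwidth. This comparison concerns estimators without boundary correction. Our results do not cover unbounded supports or data-driven bandwidths.

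\section*{Appendix A: Proof of Proposition \ref{fp}}

The first step is the majorization argument of Levine et al.\ (2011) and YLQ. Let $g$ be the uniform pdf on an interval containing the supports of all $k_j(X_i,\cdot)$; in the reflected case take the interval $S$. Then $l_n(g,\ldots,g)>-\infty$.

Suppose that $l_n(f)>-\infty$. Define $w_{i,j}$ from $f$ as in (\ref{fixed}), and put $a_j=n^{-1}\sum_iw_{i,j}k_j(X_i,\cdot)$. Jensen's inequality gives
\[
l_n(f^*)-l_n(f)\ge n\sum_j\int a_j\log(f_j^*/f_j).
\]
Take $f_j^*=a_j/\int a_j$, or $f_j^*=k_j(X_1,\cdot)$ if $a_j=0$. The right side is then a sum of nonnegative multiples of Kullback--Leibler divergences. Hence it suffices to maximize over convex combinations of the $k_j(X_i,\cdot)$. Their coefficients range over a compact set, on which $l_n$ is upper semicontinuous by Fatou's lemma. So a maximizer exists. At any maximizer the right side must vanish, which is (\ref{fixed}).

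For positivity, fix $j$ and consider the observations with $\alpha_{i,j}>0$. If $\cn_j\wh f_j$ vanished at all of them, replacing $\wh f_j$ by $g$ would increase $l_n$. Suppose that it vanishes at some of them. Then two of them satisfy
\[
|X_i-X_{i'}|\le L_0h_j,\qquad \cn_j\wh f_j(X_i)=0<\cn_j\wh f_j(X_{i'}).
\]
It follows that $\wh f_j>0$ almost everywhere between these points. So $\wh f_j$ is bounded away from zero on a set of $k_j(X_i,\cdot)$-probability $p>0$. Replace $\wh f_j$ by $(1-t)\wh f_j+tg$. No term of $l_n$ falls by more than $-\log(1-t)=O(t)$, while the smoothed value at $X_i$ rises from $0$ to at least $ct^{1-p}$. Thus $l_n$ increases for small $t$, a contradiction. \qed

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Proofs of the Asymptotic Results}

\subsection*{Technical Conditions}

\begin{itemize}
\item[] \underline{Condition 1}: The bandwidths are deterministic, $0<C_1\le h_j/h\le C_2<\infty$, $h\to0$, and $nh/\log^2n\to\infty$.
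\item[] \underline{Condition 2}: $K$ is a symmetric pdf of bounded variation that vanishes outside $[-L,L]$ and is bounded away from zero on $[-L_0,L_0]$ for some $L_0>0$. Also $H(t)>0$ for $t>-L$, that is, $L$ is minimal.
\item[] \underline{Condition 3}: Each $f_{0,j}$ vanishes outside $S$, is bounded away from zero on $S$, and has a bounded continuous second derivative in $(c_1,c_2)$. Its values at $c_1$ and $c_2$ are the one-sided limits.
\item[] \underline{Condition 4}: $E_\alpha(\alpha\alpha^\top)$ is positive definite.
\end{itemize}
Condition 2 includes the quartic kernel used in the numerical work of YLQ, which their own condition excludes.

\subsection*{Preliminary preparation}

Throughout, $n$ is large. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $S$, $K$, the law of $\alpha$, and the bounds in Conditions 1 and 3. Let $P$ be the law of $(X,\alpha)$, let $\Pn$ be the empirical measure, and write $Q[g]=\int g\,dQ$. For symmetric matrices, $\succeq$ is the nonnegative definite order. Put
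\[
\epsilon_n=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad\ell=L\max_jh_j,\qquad
\omega(x)=\exp\{-c\min(|x-c_1|,|x-c_2|)/h\}.
\]
The constant in $\omega$ may be decreased finitely many times. Condition 1 gives $\epsilon_n^2=o\{(nh)^{-1/2}\}$.

The true posterior weights are $w_j^0=\alpha_jf_{0,j}/p_0$. They satisfy
\[
J=E_\alpha(p_0w^0w^{0\top})\succeq c\,\Id,\qquad R=E_\alpha[p_0\{\diag(w^0)-w^0w^{0\top}\}].
\]
In particular, $0\preceq R\preceq(1-c)D$.

Both kernels are bounded by $C/h$ and vanish when $|x-u|>\ell$. The function $x\mapsto k_j(x,u)1_S(x)$ has total variation at most $C/h$. Partition $S$ into intervals, called \emph{cells}, with lengths between $L_0\min_jh_j/4$ and $L_0\min_jh_j/2$. Then $k_j(x,u)\ge c/h$ when $x$ and $u$ lie in the same cell.

A \emph{weight} is a function $v(x,\alpha)$ whose values are probability vectors. For a measure $Q$ on the pairs $(x,\alpha)$, put
\[
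a_j^v(u)=Q[k_j(\cdot,u)v_j].
\]
We call $(Q,v)$ \emph{regular} if $Q[1_I]\le Ch$ and $Q[1_Ivv^\top]\succeq ch\,\Id$ for every cell $I$. The same definitions apply on $[0,\infty)$ in place of $S$, with $h=1$ and $k_j(x,u)=K_{b_j}(u-x)$. The next lemma covers both settings.

\begin{lemma}[Local stability]\label{stab}
Let $(Q,v)$ be regular. Let $w_j=v_je^{\delta_j}/\sum_kv_ke^{\delta_k}$, where each $\delta_j(x)$ is bounded $Q$-almost everywhere on $\{v_j>0\}$. On that set put
\[
\rho_j=\delta_j-\ck_j\log(a_j^w/a_j^v),
\]
and interpret terms with $v_j=0$ as zero. There are $\gamma,C>0$, not depending on $\delta$, such that for all $y\in\RR$ and $\chi=\chi_y=\exp(-\gamma|\cdot-y|/h)$,
\begin{gather}
Q[\chi|w-v|^2]\le C\,Q\Big[\chi\sum_j(w_j-v_j)\rho_j\Big],\label{st1}\\
|a_j^w(y)-a_j^v(y)|^2\le Ch^{-1}Q[\chi_y|w-v|^2].\label{st2}
\end{gather}
On $S$, (\ref{st1}) also holds with $\chi=1$.
\end{lemma}

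\begin{proof}
Inequality (\ref{st2}) is the Cauchy--Schwarz inequality. We prove (\ref{st1}) in two steps.

\emph{Step 1.} Define the measure $\mu(dx,d\alpha,j,du)=Q(dx,d\alpha)v_jk_j(x,u)du$, and put
\[
s=w_j/v_j,\qquad r=a_j^w(u)/a_j^v(u),\qquad\eta=\log(s/r).
\]
Both $s$ and $r$ are bounded away from zero and infinity $\mu$-almost everywhere, so all integrals below are finite. The difference $\log s-\delta_j$ does not depend on $j$, and $\sum_j(w_j-v_j)=0$. Therefore
\[
Q\Big[\chi\sum_j(w_j-v_j)\rho_j\Big]=\int\chi(x)(s-1)\eta\,d\mu.
\]
Let $\Phi(t)=e^t-1-t$ and $\mathcal E=s\Phi(-\eta)+\Phi(\eta)$. Direct calculation gives
\[
(s-1)\eta=\mathcal E+(s-r)(1-1/r).
\]
By definition, $r$ is the conditional mean of $s$ given $(j,u)$ under $\mu$. Hence
\[
\int\chi(u)(s-1)\eta\,d\mu=\int\chi(u)\mathcal E\,d\mu.
\]
We have $\Phi(t)\ge\min(|t|,t^2)/3$. Also $a|\eta|\le\min(|\eta|,\eta^2)+a^2$ for $0\le a\le1$. Taking $a=|s-1|/(s+1)$ gives
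\[
|(s-1)\eta|\le3\mathcal E+2(\sqrt s-1)^2.
\]
Moreover, $\mathcal E\ge s\log(s/r)-s+r\ge(\sqrt s-\sqrt r)^2$. For $\gamma\le1$, we have $|\chi(u)-\chi(x)|\le C\gamma\chi(x)$ whenever $|x-u|\le\ell$. For small $\gamma$, these facts yield
\begin{equation}\label{en}
\int\chi(x)(s-1)\eta\,d\mu\ge\frac12\int\chi(x)(\sqrt s-\sqrt r)^2d\mu-C\gamma\,Q[\chi|\sqrt w-\sqrt v|^2],
\end{equation}
where square roots of vectors are taken componentwise.

\emph{Step 2.} Fix a cell $I$, and let $t_j$ be the average of $(a_j^w/a_j^v)^{1/2}$ over $I$. The lower bound on $k_j$ and Jensen's inequality give
\[
\int_{x\in I}(\sqrt s-\sqrt r)^2d\mu\ge c\,\Theta_I,\qquad\Theta_I=Q\Big[1_I\sum_j(\sqrt{w_j}-t_j\sqrt{v_j})^2\Big].
\]
The vector $\sqrt w$ has length one. By the triangle inequality and regularity,
\begin{align*}
\Theta_I&\ge Q\Big[1_I\Big\{1-\Big(\sum_jv_jt_j^2\Big)^{1/2}\Big\}^2\Big]
\ge\frac{Q[1_I\{\sum_jv_j(t_j^2-1)\}^2]}{(1+\max_jt_j)^2}\\
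&\ge ch\,\frac{\sum_j(t_j^2-1)^2}{(1+\max_jt_j)^2}\ge c'h\sum_j(t_j-1)^2.
\end{align*}
The last step is immediate if $\max_jt_j\le2$; otherwise keep only the term with the largest $t_j$. Consequently,
\[
Q[1_I|\sqrt w-\sqrt v|^2]\le2\Theta_I+2Q[1_I]\sum_j(t_j-1)^2\le C\Theta_I.
\]
On a cell, $\chi$ varies by a factor that is bounded uniformly in $\gamma\le1$. Summing over cells shows that the first term on the right of (\ref{en}) is at least $cQ[\chi|\sqrt w-\sqrt v|^2]$. Now take $\gamma$ small, and use $|w-v|\le2|\sqrt w-\sqrt v|$. The case $\chi=1$ is $\gamma=0$.
\end{proof}

\begin{lemma}\label{conc}
Let $g=g_n(x,\alpha)$ be deterministic with $|g|\le C$. Outside an event of probability $C/n$,
\[
|(\Pn-P)[g\varphi]|\le Ch\epsilon_n\,\mathrm{TV}(\varphi)
\]
for all functions $\varphi(x)$ that vanish outside some interval of length $2\ell$. Here $\mathrm{TV}$ denotes total variation on $\RR$.
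\end{lemma}

\begin{proof}
We may assume $g\ge0$. Take a grid of mesh $1/n$ covering $S$. There are $O(n^2)$ grid intervals $I$ of length at most $2\ell+2/n$, and each has $P[g^21_I]\le Ch$. By Bernstein's inequality and a union bound, $|(\Pn-P)[g1_I]|\le Ch\epsilon_n$ for all of them, with the stated probability.

Any interval of length at most $2\ell$ lies between two grid intervals, the smaller possibly empty, whose probabilities differ by $O(1/n)$. So the bound extends to all such intervals. Finally, on its supporting interval $\varphi$ is a difference of two nondecreasing functions with values in $[0,\mathrm{TV}(\varphi)]$. Integrate the bound over their level sets.
\end{proof}

Let $\bar\ck$ be the operator on $L_2(S)^M$ that applies the kernel $\bar k_j$ to the $j$th coordinate. The linearization of (\ref{fixed}) will involve the self-adjoint operator
\[
\cl=D-\bar\ck R\bar\ck.
\]

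\begin{lemma}\label{res}
The operator $\cl$ is invertible, and
\begin{equation}\label{decay}
|\cl^{-1}\varphi(x)|\le C|\varphi(x)|+\frac Ch\int_Se^{-c|x-u|/h}|\varphi(u)|\,du.
\end{equation}
For Lipschitz $\varphi$, we have $\cl^{-1}\varphi=J^{-1}\varphi+O(h)$. The matrix kernel $G_n$ of $F\cl^{-1}\bar\ck$ satisfies $|G_n(x,u)|\le Ch^{-1}e^{-c|x-u|/h}$. If $h_j/h\to b_j$ for all $j$ and $x\in(c_1,c_2)$, then
\[
h\int_SG_n(x,u)J(u)G_n(x,u)^\top du\to\Sigma(x).
\]
The last two statements also hold for the kernel of $F\bar\ck\cl^{-1}\bar\ck$, with $\Gamma_x$ replaced by $\kappa\Gamma_x$ in (\ref{Sigma}).
\end{lemma}

\begin{proof}
By Jensen's inequality and the symmetry of $\bar k_j$,
\[
0\le\langle\bar\ck z,R\bar\ck z\rangle\le(1-c)\sum_j\int_S(\bar\ck_jD_{jj})z_j^2\le(1-c)(1+Ch)\langle z,Dz\rangle.
\]
Thus $\mathcal T=D^{-1/2}\bar\ck R\bar\ck D^{-1/2}$ has $L_2$ norm at most a constant $\varrho<1$. Its kernel is bounded by $C/h$ and vanishes when $|x-u|>2\ell$, so its rows and columns have $L_2$ norm $O(h^{-1/2})$. By the Cauchy--Schwarz inequality, the kernel of $\mathcal T^k$, $k\ge1$, is bounded by $C\varrho^k/h$. It vanishes when $|x-u|>2k\ell$. Summing $\cl^{-1}=D^{-1/2}\sum_{k\ge0}\mathcal T^kD^{-1/2}$ gives (\ref{decay}) and the bound on $G_n$. The statement for Lipschitz $\varphi$ follows from (\ref{decay}) and $\cl(J^{-1}\varphi)=\varphi+O(h)$.

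For the limit, write
\[
F\cl^{-1}\bar\ck=\sum_{k\ge0}F(D^{-1}\bar\ck R\bar\ck)^kD^{-1}\bar\ck,
\]
and rescale each kernel $G$ to $t\mapsto hG(x,x+ht)$. The $k$th term has $L_2$ norm at most $C\varrho^k\sqrt{k+1}$. For fixed $k$ and large $n$, it involves no reflection. It converges in $L_2$ to the same composition of convolutions with kernels $K_{b_j}$ and with the matrices evaluated at $x$. The sum of these limits has Fourier transform $\sum_kF(D^{-1}\kappa R\kappa)^kD^{-1}\kappa=\Gamma_x$. The continuity of $J$ and Parseval's identity give the limit. An extra factor $\bar\ck$ on the left contributes the factor $\kappa$, which commutes with $F$.
\end{proof}

\begin{lemma}\label{clt}
Let $g_{n,x}(X,\alpha)$ be deterministic real functions with $|g_{n,x}|\le Ch^{-1}e^{-c|x-X|/h}$. Suppose that $hP[g_{n,x}^2]\to\sigma^2(x)$ for $x\in(c_1,c_2)$. Then $Z_n(x)=\sqrt{nh}(\Pn-P)[g_{n,x}]$ converges in distribution to $\sigma(x)Z$. For every bounded function $b$,
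\[
\int_S\Big|hb(x)+\frac{Z_n(x)}{\sqrt{nh}}\Big|dx=\int_SE\Big|hb(x)+\frac{\sigma(x)Z}{\sqrt{nh}}\Big|dx+o_p(r_n).
\]
\end{lemma}

\begin{proof}
The summands of $Z_n(x)$ are $O\{(nh)^{-1/2}\}$. Also $P[g_{n,x}]=O(1)$, and $hP[|g_{n,x}g_{n,y}|]\to0$ for $x\ne y$. By Lindeberg's theorem, $Z_n(x)$ and $Z_n(y)$ converge jointly to independent normal variables. Moreover, $EZ_n(x)^4\le C\{1+(nh)^{-1}\}$.

Along any subsequence on which $h/r_n$ converges, divide the left side by $r_n$. By Fubini's theorem, uniform integrability and dominated convergence, its mean has the required limit and its variance tends to zero. Every subsequence has a further subsequence of this kind.
\end{proof}

\subsection*{A linear representation}

In this subsection $\wh f$ denotes either estimator. Put $\tau=1$ for the original kernel and $\tau=h$ for the reflected one.

We first explain how Lemma \ref{stab} applies with $Q=\Pn$. Let $\theta=\theta_n:S\to\RR^M$ be deterministic and uniformly bounded, and put
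\begin{equation}\label{ref}
v_j=\frac{\alpha_je^{\theta_j(x)}}{\sum_k\alpha_ke^{\theta_k(x)}},\qquad\bar a_j(u)=P[k_j(\cdot,u)v_j].
\end{equation}
Let $\mathcal A_n(\theta)$ be the event on which Lemma \ref{conc} holds for $g=1$, $v_j$ and $v_jv_k$, for all $j,k$. Its probability is at least $1-C/n$. Conditions 3 and 4 give $P[1_Ivv^\top]\succeq ch\,\Id$. Hence, on this event, $(\Pn,v)$ is regular and
\begin{equation}\label{av}
\sup_u|a_j^v(u)-\bar a_j(u)|\le C\epsilon_n.
\end{equation}
For each $j$, every cell then contains an observation with $\alpha_{i,j}>0$, so Proposition \ref{fp} applies. We may therefore use Lemma \ref{stab} with $w=\wh w$ and $\delta_j=\ck_j\log\wh f_j-\theta_j$. By (\ref{fixed}),
\begin{equation}\label{rho}
\rho_j=\ck_j\log a_j^v-\log\wh\lambda_j-\theta_j.
\end{equation}

For the original kernel, $a_j^v$ can be very small just outside $S$. To handle this, we use
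\begin{equation}\label{sign}
(\wh w_j-v_j)t\le t^++v_jt^-\qquad(t\in\RR),
\end{equation}
where $t^\pm=\max(\pm t,0)$. Let $I$ be a cell and let $I'$ be its $\ell$-neighborhood. We have $a_j^v\le C$ and
\[
\Pn[1_Iv_j(\ck_j\log a_j^v)^-]\le\int_{I'}a_j^v(\log a_j^v)^-du\le Ch.
\]
Consequently, for any function $\zeta$ with $|\zeta|\le C$,
\begin{equation}\label{crude}
\Pn\big[1_I\{(\wh w_j-v_j)(\ck_j\log a_j^v+\zeta)\}^+\big]\le Ch.
\end{equation}

Now define $\nu=\wh\lambda-\lambda_0$ and
\[
\xi_j(u)=(\Pn-P)[\bar k_j(\cdot,u)w_j^0],\qquad Y_n(x)=F\cl^{-1}\xi(x)=(\Pn-P)[G_n(x,\cdot)w^0].
\]
The bound on $G_n$ in Lemma \ref{res} gives
\begin{equation}\label{mom}
\sup_{x\in S}E|Y_n(x)|^2\le\frac C{nh},\qquad E\Big|\int_SY_n\Big|^2\le\frac Cn.
\end{equation}

\begin{lemma}\label{lin}
On $\mathcal A_n(\log f_0)$, uniformly on $S$, we have $Y_n=O(\epsilon_n)$ and
\begin{gather}
\wh f-f_0=Y_n-\ci^{-1}\nu+O(\epsilon_n^2+h^2+\tau\omega),\label{rep}\\
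|\nu|\le C\Big(\Big|\int_SY_n\Big|+\epsilon_n^2+\tau h\Big),\label{nu}\\
\cn_j\wh f_j-f_{0,j}=(F\bar\ck\cl^{-1}\xi)_j+O(|\nu|+\epsilon_n^2+h^2+\tau\omega).\label{repN}
\end{gather}
\end{lemma}

\begin{proof}
Take $\theta=\log f_0$, so that $v=w^0$. Lemmas \ref{conc} and \ref{res} give $\xi=O(\epsilon_n)$ and $Y_n=O(\epsilon_n)$. Summing Lemma \ref{conc} over cells gives $\lambda^*:=\Pn[w^0]=\lambda_0+O(\epsilon_n)$.

\emph{Step 1: a pointwise bound.} Write (\ref{rho}) as
\[
\rho_j=\rho_j^*-\log(\wh\lambda_j/\lambda_j^*),\qquad\rho_j^*=\ck_j\log a_j^v-\log(\lambda_j^*f_{0,j}).
\]
Here $\bar a_j(u)=\lambda_{0,j}\int_Sk_j(x,u)f_{0,j}(x)dx$. By (\ref{av}) and Taylor's theorem, $\rho_j^*=O(\epsilon_n+h^2)$ except on the $O(1)$ cells that come within $2\ell$ of an endpoint. On those cells, $\rho_j^*=O(\epsilon_n+h)$ for the reflected kernel. For the original kernel we use (\ref{crude}) there.

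Apply (\ref{st1}) with $\chi=1$. The second part of $\rho$ contributes
\[
-\sum_j(\wh\lambda_j-\lambda_j^*)\log(\wh\lambda_j/\lambda_j^*)\le0.
\]
Young's inequality therefore gives $\Pn[|\wh w-w^0|^2]\le C(\epsilon_n^2+h^4+\tau^2h)$. In particular, $\nu=o(1)$ and $\log(\wh\lambda_j/\lambda_j^*)=O(|\nu|+\epsilon_n)$.

Next apply (\ref{st1}) with $\chi=\chi_y$, $y\in S$. Since $\Pn[\chi_y]\le Ch$, the same bounds give
\[
\Pn[\chi_y|\wh w-w^0|^2]\le Ch\{\epsilon_n+h^2+|\nu|+\tau\omega(y)\}^2.
\]
On $S$ we have $\bar a_j=D_{jj}+O(h^2+\tau\omega)$. Put $z_j=\wh f_j/f_{0,j}-1$. From (\ref{st2}) and (\ref{av}),
\begin{equation}\label{z}
|z|\le C(\epsilon_n+h^2+|\nu|+\tau\omega)\quad\text{on }S.
\end{equation}

\emph{Step 2: linearization.} Let $e=\epsilon_n^2+|\nu|^2+h^2+\tau\omega$. This function varies by a bounded factor over distances $O(h)$, and $|z|^2=O(e)$. We claim that
\begin{equation}\label{Lz}
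\cl z=\xi-F\nu+O(e)\quad\text{on }S.
\end{equation}
For the original kernel, the claim is trivial within any fixed multiple of $h$ of an endpoint. Indeed, all terms are bounded there and $\omega\ge c$. Choose this multiple large. At every remaining point $u$, and at every $u\in S$ in the reflected case, (\ref{z}) gives $|z|\le1/2$ within $2\ell$ of $u$. Also $k_j=\bar k_j$ in all the expressions below.

Within $\ell$ of such a point $u$, Taylor's theorem gives
\begin{equation}\label{delta}
\delta_j=\ck_j\log(1+z_j)+\ck_j\log f_{0,j}-\log f_{0,j}=\bar\ck_jz_j+O(e).
\end{equation}
With $W=\diag(w^0)-w^0w^{0\top}$, we also have $\wh w=w^0+W\delta+O(|\delta|^2)$, uniformly in $\alpha$. Hence
\[
a_j^{\wh w}(u)-a_j^v(u)=\sum_k\int_Sz_k(u')\,\Pn[\bar k_j(\cdot,u)\bar k_k(\cdot,u')W_{jk}]\,du'+O(e).
\]
The product of the two kernels has total variation $O(h^{-2})$ and vanishes if $|u-u'|>2\ell$. By Lemma \ref{conc}, replacing $\Pn$ by $P$ causes an error of at most $C\epsilon_n\sup_{|u'-u|\le2\ell}|z(u')|=O(e)$. The sum then becomes $(\bar\ck R\bar\ck z)_j(u)$. On the other hand,
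\[
a_j^{\wh w}=\wh\lambda_j\wh f_j=D_{jj}(1+z_j)+f_{0,j}\nu_j+O(e),\qquad a_j^v=D_{jj}+\xi_j+O(e).
\]
This proves (\ref{Lz}).

\emph{Step 3: inversion.} By (\ref{decay}), $\cl^{-1}$ maps $O(\omega)$ to $O(\omega)$, after a decrease of the constant in $\omega$. Since $FJ^{-1}F=\ci^{-1}$ and $h|\nu|\le e$, Lemma \ref{res} gives
\[
\wh f-f_0=Fz=Y_n-\ci^{-1}\nu+O(e).
\]
The mass of $\wh f_j$ outside $S$ is $O(h)$ for the original kernel, because $\wh f_j\le C$. It is zero for the reflected kernel. Integrating over $S$ therefore gives
\[
\Omega\nu=\int_SY_n+O(\epsilon_n^2+|\nu|^2+\tau h).
\]
As $\nu=o(1)$, this proves (\ref{nu}). It follows that $|\nu|^2=O(\epsilon_n^2+h^2)$, which gives (\ref{rep}). Finally, (\ref{repN}) follows from $\cn_j\wh f_j=f_{0,j}\exp(\delta_j)$, (\ref{delta}) and (\ref{rep}). It is again trivial in the endpoint zones set aside in Step 2.
\end{proof}

\subsection*{Proof of Proposition \ref{prof}}

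We work on $[0,\infty)$ with $h=1$, $k_j(x,u)=K_{b_j}(u-x)$ and
\[
Q[g]=\int_0^\infty E_\alpha\{\alpha^\top\phi\,g(x,\alpha)\}dx,\qquad v_j=\frac{\alpha_j\phi_j}{\alpha^\top\phi}.
\]
Constants may depend on $\phi$. The pair $(Q,v)$ is regular, and $a_j^v(u)=\lambda_{0,j}\phi_jH(u/b_j)$. For bounded $\delta$, let $w$ be as in Lemma \ref{stab}, and put
\begin{gather*}
\mathcal S_j\delta=\ck_j\log\frac{a_j^w}{\lambda_{0,j}\phi_j}=\ck_j\log\frac{a_j^w}{a_j^v}+\rho_j^0,\qquad
\rho_j^0(x)=\int K(t)\log H(t+x/b_j)\,dt.
\end{gather*}
Since $\int K\log H=-1$, the function $\rho_j^0$ is continuous and takes values in $[-1,0]$. It vanishes for $x\ge2Lb_j$. Solutions of (\ref{profile}) in the stated class correspond to bounded fixed points of $\mathcal S$, through $U_j=a_j^w/\lambda_{0,j}$ and $\cn_{b_j}U_j=\phi_je^{\delta_j}$.

\emph{Step 1: a truncated equation.} We have $a_j^w\le\lambda_0^\top\phi$, so $\mathcal S_j\delta\le\Lambda_0$ for a constant $\Lambda_0\ge0$. Fix $\Lambda>0$, and consider the convex set of continuous $\delta$ with $-\Lambda\le\delta_j\le\Lambda_0$. The map $\delta\mapsto\max(\mathcal S\delta,-\Lambda)$ sends this set into itself and is continuous for locally uniform convergence. Its image is equicontinuous, because $\ck_j$ is applied to uniformly bounded functions. By the Schauder--Tychonoff theorem, it has a fixed point $\delta$.

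In Lemma \ref{stab} we now have $\rho_j=\rho_j^0+(\delta_j-\mathcal S_j\delta)$. The last term is nonnegative. It is positive only where $\delta_j=-\Lambda=\min_k\delta_k$, and there $w_j\le v_j$. Hence $(w_j-v_j)\rho_j\le|\rho_j^0|$. Lemma \ref{stab} gives
\begin{equation}\label{exp}
|a_j^w(u)-\lambda_{0,j}\phi_j|\le Ce^{-cu}\qquad(u\ge0),
\end{equation}
with constants independent of $\Lambda$. So $\delta_j\ge\mathcal S_j\delta\ge-1$ on $[x_0,\infty)$, where $x_0$ does not depend on $\Lambda$.

\emph{Step 2: removing the truncation.} Since $w_j\ge v_je^{\delta_j-\Lambda_0}$, Jensen's inequality gives
\[
\delta_j(x)\ge-\Lambda_0-1+\int K_{b_j}(u-x)\int_0^\infty\frac{K_{b_j}(u-y)}{H(u/b_j)}\delta_j(y)\,dy\,du.
\]
The double integral is the mean of $\delta_j$ after one step of a Markov chain on $[0,\infty)$ started at $x$. From every state, this chain moves right by at least $Lb_j/2$ with probability at least $H(-L/2)/2>0$. Its expected time to reach $[x_0,\infty)$ is therefore bounded uniformly in the starting point. Optional stopping gives $\delta_j\ge-C$, with $C$ independent of $\Lambda$. For $\Lambda>C$ the truncation is inactive, so $\delta=\mathcal S\delta$.

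The resulting $U_j$ is continuous and lies between two positive multiples of $H(\cdot/b_j)$. The decay bound is (\ref{exp}).

\emph{Step 3: uniqueness.} Let $w$ and $w'$ be the weights of two solutions. The pair $(Q,w')$ is regular. Lemma \ref{stab} applies to it with $\rho=0$, so $w=w'$ almost everywhere and the solutions agree. When all $b_j=1$, substituting $U=\phi H$ in (\ref{profile}) verifies the last claim, because the common factor $\cn_1H$ cancels. \qed

\subsection*{Proof of Theorem \ref{main}}

We now use the original kernel, and we suppose that $h_j/h\to b_j$ for all $j$.

\begin{lemma}\label{bdry}
For each fixed $T$, $\wh f(c_1+hu)\to U^{(1)}(u)$ and $\wh f(c_2-hu)\to U^{(2)}(u)$ in probability, uniformly over $|u|\le T$.
\end{lemma}

\begin{proof}
By symmetry, consider the left endpoint, take $c_1=0$, and write $U=U^{(1)}$. Use (\ref{ref}) with $\theta_j(x)=\log\cn_{b_j}U_j(x/h)$. We work on $\mathcal A_n(\theta)\cap\mathcal A_n(\log f_0)$, where $\wh\lambda=\lambda_0+o(1)$.

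By (\ref{profile}), $\bar a_j(hu)\to\lambda_{0,j}U_j(u)$ locally uniformly. Also $cH(u/h_j)\le\bar a_j(u)\le C$ for $u\le c_2/2$. Split (\ref{rho}) as $\rho_j=\rho_j'+\rho_j''$, where
\[
\rho_j'=\ck_j\log(a_j^v/\bar a_j),\qquad\rho_j''=\ck_j\log\bar a_j-\log\wh\lambda_j-\theta_j.
\]
Fix $T'>0$. If $x_n\to x$ in $[0,T']$, then
\[
\ck_j\log\bar a_j(hx_n)=\int K(t)\log\bar a_j(hx_n+h_jt)\,dt\ \to\ \log\{\lambda_{0,j}\cn_{b_j}U_j(x)\}.
\]
Here we used dominated convergence, with the bound $K(t)\{C+|\log H(t)|\}$. Thus $\rho_j''\to0$ uniformly on $[0,T'h]$. On that interval, (\ref{av}) gives
\[
(\rho_j')^+\le\int K(t)\log\{1+C\epsilon_n/H(t)\}dt=\int_0^1\log(1+C\epsilon_n/s)ds\to0.
\]
Since $a\{\log(\bar a/a)\}^+\le|\bar a-a|$, we also have
\[
\Pn[1_{[0,T'h]}v_j(\rho_j')^-]\le\int_{-\ell}^{T'h+\ell}|\bar a_j-a_j^v|=o(h).
\]
Apply (\ref{st1}) with $\chi_0$. On $[0,T'h]$ use (\ref{sign}) and these bounds, and elsewhere use (\ref{crude}). We obtain
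\[
h^{-1}\Pn[\chi_0|\wh w-v|^2]\le o(1)+Ce^{-\gamma T'}.
\]
As $T'$ is arbitrary, the left side tends to zero. For $|y|\le Th$ we have $\chi_y\le e^{\gamma T}\chi_0$, so (\ref{st2}) and (\ref{av}) finish the proof.
\end{proof}

Let $S_T=[c_1+Th,c_2-Th]$ with $T>LC_2$. Lemma \ref{bdry} and Proposition \ref{prof} give
\begin{align}
\int_{\RR\setminus S_T}(\wh f-f_0)&=h\{m+O(e^{-cT})+o_p(1)\},\label{b1}\\
\int_{\RR\setminus S_T}|\wh f_j-f_{0,j}|&=h\{B_j+O(e^{-cT})+o_p(1)\}.\label{b2}
\end{align}
With probability tending to one, $\int_{S\setminus S_T}|Y_n|=O(Th\epsilon_n)$. By (\ref{mom}), it follows that $\int_{S_T}Y_n=o_p(r_n)$. By (\ref{nu}), $\nu=O_p(r_n)$. Integrating (\ref{rep}) therefore gives
\[
\int_{S_T}(\wh f-f_0)=-\Omega\nu+O(he^{-cT})+o_p(r_n).
\]
This integral and (\ref{b1}) sum to zero. As $T$ is arbitrary, $\nu=h\Omega^{-1}m+o_p(r_n)$. Hence, uniformly on $S$,
\begin{equation}\label{final}
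\wh f-f_0=Y_n+h\beta+O(\omega)+o_p(r_n).
\end{equation}
Consequently,
\[
\int_{S_T}|\wh f_j-f_{0,j}|=\int_S|Y_{n,j}+h\beta_j|+O(he^{-cT})+o_p(r_n).
\]
Add (\ref{b2}), apply Lemmas \ref{res} and \ref{clt}, and let $T\to\infty$. This proves (ii).

At a fixed interior point, $\omega(x)=o(h^2)$. Part (iii) follows from (\ref{final}) and Lemma \ref{clt}, applied to linear combinations of the coordinates of $Y_n(x)$.

The expectation bound in (i) follows from (\ref{mom}), (\ref{rep}) and (\ref{nu}), which do not require the ratios $h_j/h$ to converge. Here the mass outside $S$ adds $O(h)$, and the exceptional event adds $O(1/n)$ because the $L_1$ error is at most $2$. Finally, every subsequence has a further subsequence on which the ratios converge. Along it, the leading term in (ii) is at least
\[
B_jh+(nh)^{-1/2}\sqrt{2/\pi}\int_S\sigma_j\ge cr_n.
\]
This gives the lower bound in (i). \qed

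\subsection*{Proof of Theorem \ref{hell}}

By the same subsequence argument, we may assume $h_j/h\to b_j$. The function $\wh f_j$ vanishes outside $[c_1-Lh_j,c_2+Lh_j]$ and $L$ is minimal, so $\cn_{h_j}\wh f_j=0$ outside $S$. On $\mathcal A_n(\log f_0)$, the function $\wh p$ is bounded. Conditions 3 and 4 then imply that $d^2(\wh p,p_0)$ lies between two constant multiples of
\[
\sum_j\int_S(\cn_{h_j}\wh f_j-f_{0,j})^2.
\]
By Lemma \ref{res}, the first term on the right of (\ref{repN}) has second moment $O\{(nh)^{-1}\}$, uniformly on $S$. Also $\int_S\omega=O(h)$, $\int_S\omega^2=O(h)$, and $|\nu|+\epsilon_n^2=O_p(h)+o_p\{(nh)^{-1/2}\}$. Both upper bounds follow.

Applying Lemma \ref{clt} to (\ref{repN}), and bounding the $L_2(S)$ norm below by a multiple of the $L_1(S)$ norm, gives
\begin{equation}\label{low}
d(\wh p,p_0)\ge\{c-o_p(1)\}(nh)^{-1/2}-O_p(h).
\end{equation}
Now let $U=U^{(1)}$ and $\phi=f_0(c_1)$. For $x>0$, the function $U_j$ is bounded away from zero on a neighborhood of $[x-Lb_j,x+Lb_j]$. Lemma \ref{bdry} thus gives $\cn_{h_j}\wh f_j(c_1+hx)\to\cn_{b_j}U_j(x)$ in probability. By bounded convergence,
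\[
h^{-1}d^2(\wh p,p_0)\ge c\sum_j\int_0^T(\cn_{b_j}U_j-\phi_j)^2dx-o_p(1).
\]
The sum is positive for some $T$. Otherwise $\cn_{b_j}U_j=\phi_j$ on $[0,\infty)$ for every $j$. Equation (\ref{profile}) would then give $U_j=\phi_jH(\cdot/b_j)$, and hence $\cn_{b_j}U_j(0)=\phi_j\exp(-1)$, a contradiction. So $d(\wh p,p_0)\ge ch^{1/2}$ with probability tending to one. Averaging this bound with (\ref{low}) completes the proof. \qed

\subsection*{Proof of Theorem \ref{refl}}

Use Lemma \ref{lin} with $\tau=h$. Since $\int_Sh\omega=O(h^2)$, part (i) follows from (\ref{mom}), (\ref{rep}) and (\ref{nu}). The constants there depend on $f_0$ only through the stated bounds. At a fixed interior point, the same formulas give
\[
\check f(x)-f_0(x)=Y_n(x)+O_p(n^{-1/2}+\epsilon_n^2+h^2).
\]
Part (ii) now follows from Lemmas \ref{res} and \ref{clt}.

For (iii), note that $\int_S(\check f-f_0)=0$ and $\int_SA_t\ci^{-1}=0$. By (\ref{rep}),
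\[
\int_{c_1}^t(\check f-f_0)=\int_SA_t(\check f-f_0)=\int_SA_tY_n+O_p(\epsilon_n^2+h^2),
\]
and the remainder is $o_p(n^{-1/2})$. By self-adjointness,
\[
\int_SA_tY_n=(\Pn-P)[\Psi_n^\top w^0],\qquad\Psi_n=\bar\ck\cl^{-1}(FA_t^\top),
\]
where the operators act column by column. On $L_2(S)^M$, we have $\bar\ck\to\Id$ and $\cl\to J$ strongly, and $\cl^{-1}$ is uniformly bounded. Hence $\Psi_n\to J^{-1}FA_t^\top$ in $L_2$. Therefore $\Psi_n^\top w^0\to A_tFJ^{-1}w^0=\psi_t$ in $L_2(P)$. Since $P[\psi_t]=0$, Chebyshev's inequality gives the expansion.

The tangent space for the component densities in (\ref{model}) consists of the functions $\alpha^\top s(x)/p_0$ with $s\in L_2(S)^M$ and $\int_Ss=0$. Each coordinate of $\psi_t$ has this form. For every such $s$,
\[
P[\psi_t\,\alpha^\top s/p_0]=\int_SA_ts=\int_{c_1}^ts.
\]
Also $E(\psi_t\mid\alpha)=0$, so $\psi_t$ is orthogonal to the scores for the law of $\alpha$. Thus $\psi_t$ is the efficient influence function. \qed

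\subsection*{Proof of Corollary \ref{cor}}

With a common bandwidth, $\Delta^{(k)}(u)=f_0(c_k)[H(u)-1\{u\ge0\}]$. This gives $m=0$ and the stated value of $B_j$. The first expansion is then Theorem \ref{main}(ii).

The mean of $\widetilde f_j$ is $K_h*f_{0,j}$. Within $Lh$ of the endpoints, its bias has $L_1$ norm $B_jh+o(h)$, and its random part has $L_1$ norm $O_p\{h(nh)^{-1/2}\}$. Elsewhere in $S$ the bias is $O(h^2)$. Lemma \ref{clt} applies with $\sigma^2=\|K\|_2^2E_\alpha(q_j^2p_0)$ and gives the second expansion.

Fix $x$, and let $e_j$ be the $j$th coordinate vector. We have $(\ci^{-1})_{jj}=E_\alpha(q_j\alpha^\top\ci^{-1}e_j)$, so the Cauchy--Schwarz inequality gives
\[
E_\alpha(q_j^2p_0)\ge(\ci^{-1})_{jj}.
\]
Let $D^{-1/2}JD^{-1/2}=\sum_k\varrho_ku_ku_k^\top$ be a spectral decomposition; here $0<\varrho_k\le1$. As $\kappa$ is now a scalar,
\begin{align*}
\sigma_j^2&=\frac{f_{0,j}}{\lambda_{0,j}}\sum_k\frac{u_{k,j}^2}{\varrho_k}\cdot\frac1{2\pi}\int\Big\{\frac{\varrho_k\kappa(t)}{1-(1-\varrho_k)\kappa(t)^2}\Big\}^2dt,\\
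\|K\|_2^2(\ci^{-1})_{jj}&=\frac{f_{0,j}}{\lambda_{0,j}}\sum_k\frac{u_{k,j}^2}{\varrho_k}\cdot\frac1{2\pi}\int\kappa(t)^2dt.
\end{align*}
We have $|\kappa(t)|<1$ for $t\ne0$. So each integral in the first line is at most the integral in the second, strictly if $\varrho_k<1$. The two sums can be equal only if $u_{k,j}=0$ whenever $\varrho_k<1$. This would force
\[
R_{jj}=E_\alpha\{p_0w_j^0(1-w_j^0)\}=0,
\]
that is, $\alpha_j\in\{0,1\}$ almost surely. Otherwise $\sigma_j^2<\|K\|_2^2E_\alpha(q_j^2p_0)$ at every $x\in S$, and so $V_j<\widetilde V_j$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
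\item Devroye, L. and Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.
\item Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.
\item Eggermont, P. P. B. (1999). Nonlinear smoothing and the EM algorithm for positive integral equations of the first kind. \emph{Appl. Math. Optim.} 39, 75--91.
\item Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. \emph{Ann. Statist.} 23, 199--220.
\item Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.
\item Levine, M., Hunter, D. R. and Chauveau, D. (2011). Maximum smoothed likelihood for multivariate mixtures. \emph{Biometrika} 98, 403--416.
\item Ma, Y., Hart, J. D. and Carroll, R. J. (2011). Density estimation in several populations with uncertain population membership. \emph{J. Amer. Statist. Assoc.} 106, 1180--1192.
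\item Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. \emph{Electron. J. Stat.} 6, 710--737.
\item Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. \emph{Comm. Statist. Theory Methods} 14, 1123--1136.
\item Yu, T., Li, P. and Qin, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152. Journal version: \emph{Electron. J. Stat.} 13 (2019), 4035--4078.
\end{list}

\end{document}
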